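# Acquiring versus holding a source: hysteresis in distributed adaptive eigenvector estimation with finite batches

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DACMEE algorithm estimates $Q$ principal eigenvectors in a sensor network from a new batch of $N$ observations per iteration, whereas its convergence theory assumes exact statistics. We analyze it when $N$ is proportional to the number of sensors, for at most $Q$ Gaussian sources in white Gaussian noise. For a fully-connected network with a fixed number $K$ of large nodes, we derive an asymptotically exact matrix recursion for its accuracy. For one source spread evenly over equally sized nodes, the threshold of centralized PCA splits in two. Acquiring the source from a random start takes $K$ times the centralized batch size, while holding it takes only $1+O(K^{-1/3})$ times that size at a fixed signal-to-noise ratio (SNR). The two thresholds differ exactly when the SNR is below $K(2K-3)$. Both transitions are then discontinuous, and between them both outcomes last for exponentially many iterations. For $Q=1$ and many nodes with $m$ sensors each, the acquisition factor becomes $m$. For $Q=1$ and sufficiently many large nodes, there are batch sizes at which a star loses the source from every start, while a clustered tree holds it with nearly centralized accuracy. We also give a two-source scenario in which the algorithm needs a $K$ times smaller batch than centralized PCA.**

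***Index Terms*—Wireless sensor networks, distributed principal component analysis, random matrix theory, phase transitions**

## I. Introduction

### A. Context and contribution

The distributed adaptive covariance matrix eigenvector estimation (DACMEE) algorithm of Bertrand and Moonen [1] lets the nodes of a sensor network take turns. The updating node computes an eigenvalue decomposition (EVD) from its own sensor signals and from compressed signals sent by the other nodes. The result determines both the eigenvector estimate and the compression matrix that this node applies to later observations.

With finite batches, this double role creates a feedback loop. A sample eigenvector is informative only if the source exceeds the Baik–Ben Arous–Péché (BBP) threshold [2], [3]. Whether it does so at the updating node depends on how much source power the other nodes let through, which depends on their own earlier estimates. We therefore ask: *does the network need as many observations to hold a source as it needs to find it?*

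It can need far fewer. For Gaussian sources in white Gaussian noise, with a batch size proportional to the number of sensors, we prove the following.

1. In a fully-connected network of $K$ large nodes with at most $Q$ sources, the accuracy follows an explicit deterministic recursion (Theorem III.1).
2. For one source spread evenly over equally sized nodes, this recursion yields exact acquisition and holding thresholds, and the exact SNR at which they merge (Theorems III.2 and III.3). We also find both thresholds for many small nodes and $Q=1$ (Theorem III.4).
3. If two sources have locally parallel steering vectors, a sufficiently strong one lets the network acquire a weak one below the centralized threshold (Theorem III.5).
4. For one evenly spread source, $Q=1$ and sufficiently many large nodes, the holding threshold depends on the topology. A star stays bounded away from the centralized threshold, whereas clustered trees approach it (Theorems IV.1 and IV.2).

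### B. Relation to prior work

The convergence analysis in [1] and its extension to distributed adaptive signal fusion [4] both assume exact covariance matrices. For finite batches, [4] anticipates fluctuations around the optimum. We show that in high dimension the iterates can instead remain orthogonal to it, even when the centralized estimate from one batch is accurate.

The closest random matrix results concern a fixed data set. Baharav, Nicol, Irizarry and Ma [5] determine the accuracy of one-shot fusion of local singular vectors. With optimal weights, this succeeds when at least one block exceeds its own BBP threshold, which is also the acquisition condition found here. Li, Zhang and Zhou [6] study the gap between local and centralized thresholds for data partitioned by samples, and close it with further rounds of subspace iteration. For the DACMEE algorithm, we show that exponentially many rounds do not close this gap from a random start, while a second, accurate steady state exists inside it.

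Deterministic recursions for iterations on fresh batches were developed for regression problems in [7]. A dependence on informed versus uninformed initialization is familiar from message passing with structured priors [8]. Discontinuous BBP transitions have recently been found for single random matrices from other ensembles [9], [10]. In our setting every local EVD has the classical continuous transition, and the discontinuity is created by the network. Our random matrix input, Lemma II.1, is a uniform version of the overlap formula of [3], proved with the spectral measure approach of [11].

### C. Paper outline

Section II introduces the model and analyzes a single update. Sections III and IV treat fully-connected networks and trees. Section V evaluates the thresholds in an example, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Problem statement

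There are $K\ge2$ nodes. Node $k$ has $M_k$ sensors, and $M=\sum_kM_k$. The stacked observations are independent copies of

$$\mathbf y=\mathbf H\mathbf d+\mathbf n,\qquad \mathbf d\sim\mathcal{CN}(0,\mathbf I_r),\quad \mathbf n\sim\mathcal{CN}(0,\mathbf I_M),\tag{1}$$

where $\mathbf d$ and $\mathbf n$ are independent and $r\le Q$. A subscript $k$ selects the rows belonging to node $k$. We set $\mathbf\Theta_k=\mathbf H_k^H\mathbf H_k$ and $\mathbf\Theta=\sum_k\mathbf\Theta_k$. Matrix norms are spectral norms unless stated otherwise.

In iteration $i\ge0$, the updating node is $q=(i\bmod K)+1$. In a fully-connected network, its *branches* are the other nodes, taken individually. In a tree, they are the components left after removing $q$. Let $\mathcal V^i$ be spanned by all vectors supported on node $q$, together with the columns of the $M\times Q$ estimate $\mathbf X^i$ restricted to each branch. Let $\mathbf P^i$ be the orthogonal projector onto $\mathcal V^i$.

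The update in [1, Tables I and II] sets $\mathbf X^{i+1}$ to the $Q$ principal eigenvectors of $\mathbf P^i\hat{\mathbf R}^i\mathbf P^i$, where $\hat{\mathbf R}^i$ is the sample covariance matrix of $N$ new observations. Indeed, the matrix decomposed in [1] is this matrix written in an orthonormal basis of $\mathcal V^i$.

A *start* is any $\mathbf X^0$ that is independent of the observations and has blocks of full column rank. A *cold start* has independent $\mathcal{CN}(0,1)$ entries. A *warm start* satisfies $\text{Range}\{\mathbf H\}\subseteq\text{Range}\{\mathbf X^0\}$.

With $\mathbf\Pi_k^i$ the projector onto $\text{Range}\{\mathbf X_k^i\}$, we define

$$\mathbf B_k^i=\mathbf H_k^H\mathbf\Pi_k^i\mathbf H_k,\qquad \mathbf S^i=\mathbf H^H\mathbf P^i\mathbf H,\qquad \mathbf A^i=\mathbf H^H\mathbf X^i\mathbf X^{i\,H}\mathbf H.\tag{2}$$

These $r\times r$ matrices measure the source power passed on by node $k$, seen by the updating node, and captured by the estimate, respectively. Inclusion of subspaces gives

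$$\mathbf\Theta_q\preceq\mathbf S^i\preceq\mathbf\Theta_q+\sum_{k\ne q}\mathbf B_k^i\preceq\mathbf\Theta,\tag{3}$$

and the middle inequality is an equality in a fully-connected network.

Except in Theorem III.4, we work in the *large-node limit*. Here $K,Q,r$ and the $\mathbf\Theta_k$ are fixed, $N\to\infty$, and $M_k/N\to\gamma_k\in(0,\infty)$. We write $\gamma=\lim M/N$.

A scenario is *balanced* if $r=1$, all $M_k$ are equal, and $\mathbf\Theta_k=\theta/K$, where $\theta>0$ is the network-wide SNR. We then write $\mathbf h=\mathbf H$ and

$$\nu=\theta^2/\gamma,\qquad a_k^i=K\mathbf B_k^i/\theta,\qquad \alpha^i=\mathbf A^i/\theta.\tag{4}$$

The *accuracy* $\alpha^i$ is the squared cosine between $\mathbf h$ and the estimated subspace.

A statement holds *persistently* if there is an $\omega>0$ such that, for all large $N$ and with probability at least $1-e^{-\omega N}$, it holds for all $1\le i\le e^{\omega N}$. The accuracy *settles at* $\alpha$ if, for every $\epsilon>0$, the bound $|\alpha^i-\alpha|\le\epsilon$ holds persistently after a number of iterations that does not depend on $N$. A *sweep* is one round of $K$ updates.

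### B. The centralized benchmark

For $c>0$ and $s\ge0$, define

$$\varphi_c(s)=\frac{(s^2-c)_+}{c\,s(1+s)},\qquad \rho_c(s)=\frac{s\varphi_c(s)}{1+s\varphi_c(s)}=\frac{(s^2-c)_+}{s(s+c)},\tag{5}$$

with value $0$ at $s=0$. Both functions are continuous and nondecreasing. They act on Hermitian matrices through the eigenvalues.

**Lemma II.1.** *Fix $r\le Q$, $\ell$, $C$ and $c>0$, and let $d/N\to c$. Let $\tilde{\mathbf H}$ be a $d\times r$ matrix of norm at most $C$, whose columns lie in a subspace $\mathcal T$ of dimension at most $\ell$. Let $\mathbf\Omega$ project onto the $Q$ principal sample eigenvectors of $N$ independent $\mathcal{CN}(0,\mathbf I_d+\tilde{\mathbf H}\tilde{\mathbf H}^H)$ vectors. For every $\epsilon>0$ there is an $\omega>0$ such that, for all large $N$ and uniformly in $\tilde{\mathbf H}$ and $\mathcal T$,*

$$\Pr\left\{\|\mathbf P_{\mathcal T}\mathbf\Omega\mathbf P_{\mathcal T}-\rho_c(\tilde{\mathbf H}\tilde{\mathbf H}^H)\|>\epsilon\right\}\le e^{-\omega N}.$$

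*Proof:* See Appendix VII-A. ∎

In a balanced scenario, centralized PCA on one batch therefore has the classical limiting accuracy

$$\alpha_{\rm cen}=\rho_\gamma(\theta)=\frac{(\nu-1)_+}{\nu+\theta}.\tag{6}$$

Thus $\nu$ is the batch size in units of the centralized threshold $M/\theta^2$.

### C. The effect of one update

Define

$$\mathcal F_q(\mathbf S)=\mathbf\Theta_q-\mathbf\Theta_q\left(\mathbf I_r+\varphi_{\gamma_q}(\mathbf S)\mathbf\Theta_q\right)^{-1}.\tag{7}$$

**Lemma II.2.** *In a fully-connected network or a tree, $\mathbf B_k^{i+1}=\mathbf B_k^i$ almost surely for $k\ne q$. For every $\delta>0$, the bounds*

$$\|\mathbf B_q^{i+1}-\mathcal F_q(\mathbf S^i)\|\le\delta,\qquad\|\mathbf A^{i+1}-\mathbf S^i\rho_{\gamma_q}(\mathbf S^i)\|\le\delta\tag{8}$$

*fail with a conditional probability that is exponentially small in $N$, uniformly in the past.*

*Proof:* See Appendix VII-B. ∎

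By a union bound, (8) holds persistently, including at $i=0$.

## III. Finite batches in fully-connected networks

### A. State evolution

**Theorem III.1.** *Consider a fully-connected network in which the $\mathbf B_k^0$ converge in probability to deterministic limits. For every fixed number of iterations, the matrices produced by the algorithm converge in probability to those produced by*

$$\mathbf S=\mathbf\Theta_q+\sum_{k\ne q}\mathbf B_k,\qquad\mathbf B_q\leftarrow\mathcal F_q(\mathbf S),\qquad\mathbf A\leftarrow\mathbf S\rho_{\gamma_q}(\mathbf S).\tag{9}$$

*The initial values are $\mathbf B_k=\mathbf O$ for a cold start and $\mathbf B_k=\mathbf\Theta_k$ for a warm start.*

*Proof:* The recursion follows by induction from (3), Lemma II.2 and the continuity of $\mathcal F_q$ and $\rho_{\gamma_q}$. For a cold start, the squared projection of a fixed unit vector onto $\text{Range}\{\mathbf X_k^0\}$ is $\text{Beta}(Q,M_k-Q)$ distributed. Hence $\|\mathbf B_k^0\|>\delta$ has exponentially small probability. For a warm start, $\mathbf\Pi_k^0\mathbf H_k=\mathbf H_k$. ∎

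**Remark I) Additional channels:** The recursion does not involve $Q$. Transmitting a fixed number of channels beyond the number of sources therefore does not improve the limiting accuracy.

### B. Threshold analysis

The first consequence is that a randomly initialized network finds nothing unless some node could do so alone.

**Theorem III.2.** *Consider a fully-connected network or a tree with a cold start, and let $\epsilon>0$. If $\|\mathbf\Theta_k\|^2<\gamma_k$ for all $k$, then $\|\mathbf A^i\|\le\epsilon$ persistently. If $\|\mathbf\Theta_k\|^2>\gamma_k$ for some $k$, then, persistently, every update of that node yields $\|\mathbf A^{i+1}\|\ge\|\mathbf\Theta_k\|\rho_{\gamma_k}(\|\mathbf\Theta_k\|)-\epsilon$.*

*Proof:* In the first case, choose $\delta\le\epsilon$ with $(\|\mathbf\Theta_k\|+K\delta)^2<\gamma_k$ for all $k$. If all $\|\mathbf B_k^i\|\le\delta$, then (3) gives $\varphi_{\gamma_q}(\mathbf S^i)=\rho_{\gamma_q}(\mathbf S^i)=\mathbf O$. By (8), the bound on the $\mathbf B_k$ is preserved and $\|\mathbf A^{i+1}\|\le\delta$. The bound holds initially by the preceding proof. The second case follows from (8) and $\mathbf S^i\succeq\mathbf\Theta_q$. ∎

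In a balanced scenario, the *acquisition threshold* is thus $\nu=K$. To describe the *holding threshold*, put $w=1+(K-1)a$ and

$$\Psi(a)=\frac{1+\theta a}{1-a}+\frac{K-w}{w^2},\qquad\nu_{\rm hold}=\min_{0\le a<1}\Psi(a).\tag{10}$$

By (6), the first term is the batch size at which centralized PCA reaches accuracy $a$. The second term is due to the distributed operation. For $\nu>\nu_{\rm hold}$, let $a_+$ be the largest solution of $\Psi(a)=\nu$ in $(0,1)$, and set

$$\alpha_+=\frac{a_+\left(1+(K-1)a_+\right)^2}{K\left(1+(K-1)a_+^2\right)}.\tag{11}$$

**Theorem III.3.** *In a fully-connected network with a balanced scenario, $1<\nu_{\rm hold}\le K$, and the accuracy settles at the following values.*

| Batch size | Cold start | Warm start |
|---|---|---|
| $\nu<\nu_{\rm hold}$ | $0$ | $0$ |
| $\nu_{\rm hold}<\nu<K$ | $0$ | $\alpha_+$ |
| $\nu>K$ | $\alpha_+$ | $\alpha_+$ |

*The first and last rows hold for every start. Furthermore:*

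1. *$\nu_{\rm hold}<K$ if and only if $\theta<K(2K-3)$. In that case $\inf_{\nu>\nu_{\rm hold}}\alpha_+>0$, so both transitions are discontinuous. Otherwise $\alpha_+\to0$ as $\nu\downarrow K$.*
2. *$\alpha_+<\alpha_{\rm cen}$, and $\alpha_+\to\alpha_{\rm cen}$ as $K\to\infty$ with $\theta$ and $\nu>1$ fixed.*
3. *As $K\to\infty$ with $\theta$ fixed,*

$$\nu_{\rm hold}=1+3\left(\frac{1+\theta}{2}\right)^{2/3}K^{-1/3}+O(K^{-2/3}).\tag{12}$$

*Proof:* See Appendix VII-C. ∎

**Remark II) Choice of batch size:** A network can run with $\nu>K$ for a bounded number of sweeps and then lower its batch size to any $\nu>\nu_{\rm hold}$ without losing the source. Indeed, $a_+$ increases with $\nu$, and the warm-start proof only uses that all $a_k^0\ge a_+$.

### C. Networks with many small nodes

We now fix the number $m\ge2$ of sensors per node and let $K,N\to\infty$, with $\theta$ fixed and $Km/N\to\gamma$. For a Poisson variable $J$ with mean $\kappa$, define

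$$\psi(\kappa)=E\left\{\frac{1+J}{m+J}\right\},\qquad\Psi_m(\kappa)=\frac{1+\kappa\psi(\kappa)(1+\theta\psi(\kappa))}{m\,\psi(\kappa)^2},\qquad\nu_m=\inf_{\kappa\ge0}\Psi_m(\kappa).\tag{13}$$

The source is *lost* if the accuracy settles at $0$. It is *tracked* if the accuracy persistently exceeds a positive constant.

**Theorem III.4.** *Consider this limit for a fully-connected network with a balanced scenario and $Q=1$. From a cold start, the source is lost if $\nu<m$ and tracked if $\nu>m$. From a warm start, it is lost if $\nu<\nu_m$ and tracked if $\nu>\nu_m$. Moreover, $\nu_m<m$ whenever $\theta<m(2m^2-3m-1)/(m+1)$, and $\nu_m\to1$ as $m\to\infty$ with $\theta$ fixed.*

*Proof:* See Appendix VII-D. ∎

**Remark III) The price of compression:** For $Q=1$, the local EVD has dimension $d=m+K-1$. The ratio $M/d$ tends to $K$ for large nodes and to $m$ for many nodes. In both limits, the batch size needed for acquisition grows by exactly the factor by which the EVD dimension shrinks.

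### D. A strong source can reveal a weak one

A compression matrix tuned to one source may also pass another. Consider $r=2$, $\gamma_k=\gamma/K$, and $\mathbf H_k=\mathbf u_k\mathbf v_k^H$, where $\mathbf u_k$ is a unit vector and

$$\mathbf v_k=K^{-1/2}\left[\sqrt{\theta_1},\ \sqrt{\theta_2}\,e^{2\pi\mathrm jk/K}\right]^T.\tag{14}$$

The two steering vectors are parallel within each node. They are orthogonal over the network, since $\mathbf\Theta=\text{diag}(\theta_1,\theta_2)$.

**Theorem III.5.** *Consider (14) in a fully-connected network, and fix $K,\gamma,\theta_2$ and $\epsilon>0$. If $\theta_1$ is sufficiently large, then from every start, persistently for $i>K$,*

$$[\mathbf A^i]_{22}/\theta_2\ge\rho_{\gamma/K}(\theta_2)-\epsilon.$$

*Proof:* See Appendix VII-E. ∎

By Lemma II.1, centralized PCA on one batch attains only $\rho_\gamma(\theta_2)$. For $\gamma/K<\theta_2^2\le\gamma$, it misses a source that the distributed algorithm finds. This is possible because the compression matrices carry information from earlier batches.

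## IV. Finite batches in networks with a tree topology

This section concerns balanced scenarios with $Q=1$ in the large-node limit. By Theorem III.2, every tree has the acquisition threshold $\nu=K$. The ability to hold a source, however, depends on the tree.

### A. Star topology networks

Let node 1 be the center. An updating leaf receives only the sum of all other signals. In this sum, recently updated leaves have too much weight relative to their quality, and this is not corrected until the center updates again.

**Theorem IV.1.** *Fix $\theta$ and $\nu<1+(1+\theta)/\sqrt2$. For every sufficiently large $K$, the accuracy in a star settles at $0$ from every start.*

*Proof:* See Appendix VII-G. ∎

### B. Clustered tree networks

A *clustered tree* consists of $L$ hubs, connected by an arbitrary tree, with $\Delta$ leaves attached to each hub. Hence $K=L(\Delta+1)$. The nodes are numbered cluster by cluster, with each hub directly after its leaves. Each hub can then correct the weights of its leaves before the error builds up.

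**Theorem IV.2.** *Fix $\theta$, $\nu>1$ and $\epsilon>0$. For every sufficiently large $L$, and every $\Delta$ that is sufficiently large given $L$, a clustered tree with a warm start satisfies $\alpha^i\ge\alpha_{\rm cen}-\epsilon$ persistently.*

*Proof:* See Appendix VII-H. ∎

For $1<\nu<1+(1+\theta)/\sqrt2$, even a long chain of clusters therefore holds a source that a star on the same nodes loses.

## V. Numerical example

The following values are evaluations of the limiting formulas, not Monte-Carlo results. They are for fully-connected networks of large nodes with $\theta=1$.

| $K$ | 10 | 20 | 50 |
|---|---|---|---|
| Acquisition threshold | 10 | 20 | 50 |
| Holding threshold | 2.3 | 2.1 | 1.8 |

Dividing the same sensors over more nodes makes the source harder to acquire here, but easier to hold. For $K=10$ and $\nu=9$, centralized PCA has accuracy $0.8$. The DACMEE algorithm settles at approximately $0.795$ from a warm start and at $0$ from a cold start.

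## VI. Conclusions

We have derived the high-dimensional dynamics of the DACMEE algorithm for at most $Q$ Gaussian sources in white Gaussian noise. In fully-connected networks with a balanced scenario, there are separate thresholds for acquiring and holding a source, and we have determined both for large nodes and for many small nodes. We have also shown that stars and clustered trees differ in their ability to hold a source. The analysis does not cover colored noise, more than $Q$ sources, or joint growth of $K$ and $m$, and it only bounds the holding threshold of a star.

## VII. Appendix

### A. Proof of Lemma II.1

*Proof outline:* We compute the limiting spectral measures in the directions of $\mathcal T$, and then bound $\mathbf\Omega$ between two Lipschitz functions of the sample covariance matrix.

*Proof:* Enlarge $\mathcal T$ to dimension $\ell$. Choose coordinates such that $\mathcal T$ is spanned by the first $\ell$ basis vectors and the covariance matrix is $\mathbf\Sigma=\mathbf I+\text{diag}(s_1,\dots,s_\ell,0,\dots,0)$. At most $r$ of the $s_j$ are nonzero.

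It suffices to prove an exponential bound along sequences on which the $s_j$ converge. Indeed, failure of the uniform claim would give a sequence $N_n\to\infty$ with failure probabilities above $e^{-N_n/n}$, and the $s_j$ converge along a subsequence.

The sample covariance matrix is $\hat{\mathbf R}=\mathbf\Sigma^{1/2}\mathbf W\mathbf\Sigma^{1/2}$, where $\mathbf W=\mathbf Z\mathbf Z^H/N$ and $\mathbf Z$ has independent $\mathcal{CN}(0,1)$ entries. We use two standard facts [12]. The $Q$ largest eigenvalues of $\mathbf W$ converge to $\lambda_+=(1+\sqrt c)^2$. Its empirical spectrum converges to the Marchenko–Pastur law, whose Stieltjes transform satisfies $1/g(z)=1-c-z-czg(z)$.

Let $[\cdot]$ denote the leading $\ell\times\ell$ block. For nonreal $z$, unitary invariance gives $[(\mathbf W-z\mathbf I)^{-1}]\to g(z)\mathbf I_\ell$ in probability. Since

$$\hat{\mathbf R}-z\mathbf I=\mathbf\Sigma^{1/2}\left(\mathbf W-z\mathbf I+z(\mathbf I-\mathbf\Sigma^{-1})\right)\mathbf\Sigma^{1/2},$$

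the resolvent identity yields

$$[(\hat{\mathbf R}-z\mathbf I)^{-1}]\to\text{diag}(g_{s_j}(z)),\qquad g_s(z)=\frac{g(z)}{1+s+szg(z)}.$$

The norm of $\hat{\mathbf R}$ is bounded with probability tending to one. Hence $g_s$ is the Stieltjes transform of a probability measure $\mu_s$, and $[f(\hat{\mathbf R})]\to\text{diag}(\int f\,d\mu_{s_j})$ in probability for bounded continuous $f$.

For real $z>\lambda_+$, write $z=(1+u)(1+c/u)$ with $u>\sqrt c$. Then

$$g(z)=-\frac1{u+c},\qquad g_s(z)=\frac{u}{(u+c)(s-u)}.$$

Thus the only mass of $\mu_s$ above $\lambda_+$ is an atom at $u=s$, present when $s>\sqrt c$. Since $dz/du=1-c/u^2$, its weight is $\rho_c(s)$. Also $z-\lambda_+=(u-\sqrt c)^2/u$, so $(z-\lambda_+)g_s(z)\to0$ as $z\downarrow\lambda_+$, even for $s=\sqrt c$. There is therefore no atom at $\lambda_+$.

For small $\eta>0$, let $f_-$ rise linearly from $0$ to $1$ on $[\lambda_++\eta,\lambda_++2\eta]$. Let $f_+$ do so on $[\lambda_+-2\eta,\lambda_+-\eta]$. Both are constant elsewhere. Interlacing gives $\lambda_{r+1}(\hat{\mathbf R})\le\lambda_1(\mathbf W)$, and $\mathbf\Sigma\succeq\mathbf I$ gives $\lambda_Q(\hat{\mathbf R})\ge\lambda_Q(\mathbf W)$. By Gaussian concentration of the singular values of $\mathbf Z$, both $\lambda_1(\mathbf W)$ and $\lambda_Q(\mathbf W)$ are within $\eta$ of $\lambda_+$, except with exponentially small probability. As $r\le Q$, this implies

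$$f_-(\hat{\mathbf R})\preceq\mathbf\Omega\preceq f_+(\hat{\mathbf R}).$$

The functions $x\mapsto f_\pm(x^2)$ are Lipschitz, so they are Lipschitz on Hermitian matrices in the Frobenius norm. Applying them to the Hermitian dilation of $\mathbf\Sigma^{1/2}\mathbf Z/\sqrt N$ shows that the entries of $f_\pm(\hat{\mathbf R})$ are $O(N^{-1/2})$-Lipschitz in $\mathbf Z$. The entries of $[f_\pm(\hat{\mathbf R})]$ thus concentrate exponentially around their means, which converge by boundedness. Finally, $\int f_\pm\,d\mu_s\to\rho_c(s)$ as $\eta\to0$. Choosing $\eta$ small proves the lemma.

### B. Proof of Lemma II.2

*Proof outline:* We express $\mathbf B_q^{i+1}$ through a fixed-size block of the new projector and apply Lemma II.1.

*Proof:* Condition on the past and drop the iteration index. The law of the projected batch is absolutely continuous with respect to white noise on $\mathcal V$, for which the principal subspace is uniformly distributed. Hence the new estimate $\mathbf X$ almost surely has full column rank on node $q$ and on each branch. Each block $k\ne q$ is thus multiplied by an invertible matrix, and $\mathbf B_k$ is unchanged.

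Let $\mathbf P_o$ project onto the part of $\mathcal V$ supported outside node $q$. Let $\bar{\mathbf H}$ equal $\mathbf H$ on node $q$ and zero elsewhere. We apply Lemma II.1 in $\mathcal V$ with

$$c=\gamma_q,\qquad\tilde{\mathbf H}=\mathbf P\mathbf H,\qquad\mathcal T=\text{Range}\{\bar{\mathbf H}\}+\text{Range}\{\mathbf P_o\},\qquad\mathbf\Omega=\mathbf X\mathbf X^H,$$

and omit the subscript $c$. Since $\tilde{\mathbf H}^H\tilde{\mathbf H}=\mathbf S$, the bound on $\mathbf A$ follows directly.

Since $\mathbf X_q^H\mathbf X_q=\mathbf I-\mathbf X^H\mathbf P_o\mathbf X$, the new $\mathbf B_q$ equals

$$\bar{\mathbf H}^H\mathbf X(\mathbf I-\mathbf X^H\mathbf P_o\mathbf X)^{-1}\mathbf X^H\bar{\mathbf H}=\sum_{j\ge0}\bar{\mathbf H}^H(\mathbf\Omega\mathbf P_o)^j\mathbf\Omega\bar{\mathbf H}.$$

This series depends on $\mathbf\Omega$ only through $\mathbf P_{\mathcal T}\mathbf\Omega\mathbf P_{\mathcal T}$. It is Lipschitz in that matrix as long as its norm is bounded away from one. As $\rho(\|\mathbf\Theta\|)<1$, we may replace $\mathbf\Omega$, up to an arbitrarily small error, by

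$$\rho(\tilde{\mathbf H}\tilde{\mathbf H}^H)=\tilde{\mathbf H}\mathbf C^2\tilde{\mathbf H}^H,\qquad\mathbf C=(\mathbf I-\rho(\mathbf S))^{1/2}\mathbf\Phi^{1/2},\qquad\mathbf\Phi=\varphi(\mathbf S).$$

We have $\bar{\mathbf H}^H\tilde{\mathbf H}=\mathbf\Theta_q$, $\tilde{\mathbf H}^H\mathbf P_o\tilde{\mathbf H}=\mathbf S-\mathbf\Theta_q$ and $\mathbf C\mathbf S\mathbf C=\rho(\mathbf S)$. The series therefore becomes

$$\mathbf\Theta_q\mathbf C\left(\mathbf I-\rho(\mathbf S)+\mathbf C\mathbf\Theta_q\mathbf C\right)^{-1}\mathbf C\mathbf\Theta_q=\mathbf\Theta_q\mathbf\Phi^{1/2}\left(\mathbf I+\mathbf\Phi^{1/2}\mathbf\Theta_q\mathbf\Phi^{1/2}\right)^{-1}\mathbf\Phi^{1/2}\mathbf\Theta_q.$$

This equals $\mathbf\Theta_q(\mathbf I+\mathbf\Phi\mathbf\Theta_q)^{-1}\mathbf\Phi\mathbf\Theta_q=\mathcal F_q(\mathbf S)$.

### C. Proof of Theorem III.3

*Proof outline:* We reduce the update to a monotone scalar map, locate its fixed points by convexity, and trap the random iterates near them.

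*Proof (part 1):* Write $\mathbf S=\theta w/K$, so that $w=1+\sum_{k\ne q}a_k$. By Lemma II.2, each update persistently agrees, up to any fixed tolerance $\delta$, with

$$a_q\leftarrow F(w)=\frac{(\nu w^2-K)_+}{(\nu w^2-K)_++w(K+\theta w)},\qquad\alpha\leftarrow\frac{w^2F(w)}{K\left(1+(w-1)F(w)\right)}.\tag{15}$$

The map $f(a)=F(1+(K-1)a)$ is continuous and nondecreasing, because $\varphi_c$ is. For $0<a<1$ and $w=1+(K-1)a$, the identity $Ka-w=a-1$ gives

$$\frac K{w^2}+\frac{a(K+\theta w)}{(1-a)w}=\Psi(a).$$

Consequently,

$$\text{sign}(f(a)-a)=\text{sign}(\nu-\Psi(a)).\tag{16}$$

In addition, $f(1)<1$, and $f(0)>0$ exactly when $\nu>K$.

The first term in (10) is strictly convex. So is the second, since its second derivative in $w$ is $(6K-2w)/w^4>0$. Moreover,

$$\Psi>1,\qquad\Psi(0)=K,\qquad\Psi'(0)=\theta-K(2K-3),\qquad\lim_{a\to1}\Psi(a)=\infty.$$

The minimizer of $\Psi$ is therefore positive exactly when $\theta<K(2K-3)$. Since $a_+$ decreases to this minimizer as $\nu\downarrow\nu_{\rm hold}$, item 1 follows.

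*Proof (part 2):* Suppose that $f(a)<a$ on $[a',a'']$, and choose $2\delta\le\min_{[a',a'']}(a-f(a))$. If all $a_k\le u$ with $u\in[a',a'']$, every later update gives a value of at most $u-\delta$. An initial upper bound $a''$ thus improves to $a'$ within a bounded number of sweeps and is then preserved. The same argument applies to lower bounds on intervals where $f(a)>a$. We apply it with small $\epsilon>0$ as follows.

- If $\nu<\nu_{\rm hold}$, then $f(a)<a$ on $[\epsilon,1]$.
- If $\nu>\nu_{\rm hold}$, then $f(a)<a$ on $[a_++\epsilon,1]$, and $f(a_+-\epsilon)>a_+-\epsilon$. A warm start is thus trapped within $\epsilon$ of $a_+$.
- If $\nu>K$, convexity also gives $f(a)>a$ on $[0,a_+-\epsilon]$, so every start is trapped there.

Substitution in (15) gives the accuracies $0$ and (11). Theorem III.2 supplies the remaining entry of the table.

*Proof (part 3):* The second term in (10) is positive, so $a_+<\alpha_{\rm cen}$. The Cauchy–Schwarz inequality in (11) gives $\alpha_+\le a_+$. For fixed $a>0$, the second term in (10) vanishes as $K\to\infty$. Hence $a_+$ and $\alpha_+$ both tend to $\alpha_{\rm cen}$, which proves item 2.

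For item 3, write

$$\Psi-1=(1+\theta)\frac a{1-a}+\frac K{w^2}-\frac1w.$$

The function $(1+\theta)w/K+K/w^2$ is minimized at $w=(2K^2/(1+\theta))^{1/3}$, where it equals the second term of (12). Evaluating $\Psi$ there gives the upper bound in (12). At the minimizer of $\Psi$, this bound forces $(K-w)/w^2=O(K^{-1/3})$, and so $1/w=O(K^{-2/3})$. The lower bound then follows from $a/(1-a)\ge(w-1)/K$.

### D. Proof of Theorem III.4

*Proof outline:* The individual $a_k$ now remain random. We compute their conditional means and control their average with a martingale bound.

*Proof (part 1):* Let $\beta_i=\mathbf S^i/\theta=(1+\sum_{k\ne q}a_k^i)/K$. The local dimension satisfies $d/N\to c=\gamma/m$. By Lemma II.1, $\alpha^{i+1}$ is persistently within any fixed tolerance of $\beta_i\rho_c(\theta\beta_i)$. This quantity is positive exactly when $m\nu\beta_i^2>1$.

Condition on the past and let $\mathbf p=\mathbf P^i\mathbf h/\|\mathbf P^i\mathbf h\|$. The projected data are invariant in law under unitary maps of $\mathcal V^i$ that fix $\mathbf p$. Up to a phase, the new estimate is therefore $\sqrt{\hat\rho}\,\mathbf p+\sqrt{1-\hat\rho}\,\mathbf v$, where $\mathbf v$ is uniform on the unit sphere of $\mathcal V^i\cap\mathbf p^\perp$. Lemma II.1 gives $\hat\rho-\rho_c(\theta\beta_i)\to0$ in probability.

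We have $\|\mathbf p_q\|^2=1/(K\beta_i)$. Uniformly for $\beta_i\ge1/(2m)$, this tends to zero, and so $\sqrt K\mathbf v_q$ converges in law to $\mathbf g\sim\mathcal{CN}(0,\mathbf I_m)$. The direction of the new block is thus asymptotically that of $\sqrt{\kappa(\beta_i)}\,\mathbf h_q/\|\mathbf h_q\|+\mathbf g$, where

$$\kappa(\beta)=\theta\varphi_c(\theta\beta)=\frac{(m\nu\beta^2-1)_+}{\beta(1+\theta\beta)}.$$

The squared component of this vector along $\mathbf h_q$ is a Poisson mixture of $\text{Gamma}(1+J)$ variables. The remaining squared norm is an independent $\text{Gamma}(m-1)$ variable. Hence, uniformly for $\beta_i\ge1/(2m)$,

$$E\{a_q^{i+1}\mid\text{past}\}=f(\beta_i)+o(1),\qquad f(\beta)=\psi(\kappa(\beta)).\tag{17}$$

Here $\psi$ increases strictly from $1/m$ to $1$, and $f$ is continuous and nondecreasing.

*Proof (part 2):* Let $z_j$ be the value of $a_q$ produced in iteration $j\ge0$, and let $z_{1-K},\dots,z_{-1}$ be $a_2^0,\dots,a_K^0$. Then $K\beta_i=1+\sum_{i-K<j<i}z_j$. The initial values are independent with mean $\mu$, where $\mu=1/m$ for a cold start and $\mu=1$ for a warm start.

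By the Azuma–Hoeffding inequality and a union bound, each of these window sums is persistently within $\delta K$ of the sum of its conditional means. Together with (17), this gives

$$\Big|\beta_i-\frac1{K-1}\sum_{i-K<j<i}f_j\Big|\le3\delta,\qquad f_j=\begin{cases}f(\beta_j),&j\ge0,\\ \mu,&j<0.\end{cases}\tag{18}$$

The use of (17) is justified by induction, since $f_j\ge1/m$ implies $\beta_i\ge1/m-3\delta\ge1/(2m)$ for small $\delta$.

If $\nu>m$, this lower bound shows that the source is tracked. If $\nu<m$, then $f=1/m$ in a neighborhood of $1/m$. For a cold start, (18) keeps $\beta_i$ in that neighborhood, and the source is lost.

For $\beta=\psi(\kappa_0)$ with $\kappa_0>0$, the sign of $f(\beta)-\beta$ is that of $\nu-\Psi_m(\kappa_0)$. If $\nu>\nu_m$, there is therefore a $\beta_*>1/m$ with $f(\beta_*)\ge\beta_*+3\delta$ for small $\delta$. From a warm start, (18) gives $\beta_i\ge\beta_*$ by induction. As $\kappa(\beta_*)>0$, the source is tracked.

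If $\nu<\nu_m\le\Psi_m(0)=m$, choose $\beta'\in(1/m,1)$ with $\kappa(\beta')=0$, and take $4\delta\le\min_{[\beta',1]}(\beta-f(\beta))$. By (18), an upper bound on $\beta_i$ decreases by $\delta$ per sweep until it reaches $\beta'$. The source is then lost.

*Proof (part 3):* Since $\psi'(0)=(m-1)/(m(m+1))$,

$$\Psi_m'(0)=1+\frac\theta m-\frac{2m(m-1)}{m+1},$$

which is negative under the stated condition on $\theta$. Jensen's inequality gives $\psi\le(1+\kappa)/(m+\kappa)$. Hence $\kappa\ge m\psi-1$ and $\Psi_m\ge1$. For fixed $x>0$ and $m\to\infty$, we have $\psi(mx)\to x/(1+x)$ and $\Psi_m(mx)\to1+(1+\theta)x$. Letting $x\to0$ proves that $\nu_m\to1$.

### E. Proof of Theorem III.5

*Proof:* Write $\varphi=\varphi_{\gamma/K}$ and $\rho=\rho_{\gamma/K}$. Since $\mathbf\Theta_q=\mathbf v_q\mathbf v_q^H$, (7) becomes

$$\mathcal F_q(\mathbf S)=\frac\kappa{1+\kappa}\mathbf\Theta_q,\qquad\kappa=\mathbf v_q^H\varphi(\mathbf S)\mathbf v_q.$$

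Let $\theta_1>K\theta_2$. By (3), $\lambda_1(\mathbf S)\ge\theta_1/K$, and the squared component of $\mathbf v_q$ along the second eigenvector of $\mathbf S$ is at most $\lambda_2(\mathbf S)\le\theta_2$. Whatever the current state, it follows that

$$\kappa\ge(\theta_1/K-\theta_2)\,\varphi(\theta_1/K),$$

which tends to infinity with $\theta_1$.

Each $\mathbf B_k$ is a scalar multiple of $\mathbf\Theta_k$. For any $\eta>0$ and large $\theta_1$, Lemma II.2 thus gives $\mathbf B_k\succeq(1-\eta)\mathbf\Theta_k$ persistently after the first sweep. Then $\mathbf S\succeq s\mathbf I$ with $s=(1-\eta)\theta_2$, and so $\mathbf S\rho(\mathbf S)\succeq s\rho(s)\mathbf I$. The theorem follows from (8) and the continuity of $\rho$.

### F. The recursion in a tree

The last two proofs require the relative weights of the nodes. Let $t=\theta/K$ and write the estimate as $\mathbf x_k=\sqrt t\,\xi_k\mathbf u_k$. Here $\mathbf u_k$ is a unit vector with $\mathbf h_k^H\mathbf u_k=\sqrt t\,\zeta_k$ and $\zeta_k=\sqrt{a_k}$. The vector $\boldsymbol\xi\in\mathbb C^K$ matters only up to a common factor.

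On the coordinates $k\ne q$, let $\boldsymbol\xi'$ be the orthogonal projection of $\boldsymbol\zeta$ onto the span of the restrictions of $\boldsymbol\xi$ to the branches. On a single-node branch we always set $\xi_k'=\zeta_k$, which is correct because $\mathbf x_k\ne0$ almost surely. Block $k\ne q$ of $\mathbf P\mathbf h$ is then $\sqrt t\,\xi_k'\mathbf u_k$. Hence $S=\|\mathbf P\mathbf h\|^2=tw$ with $w=1+\|\boldsymbol\xi'\|^2$, and (15) applies with this $w$.

With $\mathcal T$ as in Appendix VII-B, Lemma II.1 shows that the new unit vector satisfies $\mathbf P_{\mathcal T}\mathbf x=\sqrt{\rho(S)/S}\,\mathbf P\mathbf h+o(1)$ for a suitable phase. If $F(w)>0$, we call the update *supercritical*. Rescaling by $\sqrt{S/\rho(S)}$ gives $\mathbf h_q^H\mathbf x_q\to t$, and the limiting update is

$$\xi_k\leftarrow\xi_k'\quad(k\ne q),\qquad\zeta_q\leftarrow\sqrt{F(w)},\qquad\xi_q\leftarrow1/\sqrt{F(w)}.\tag{19}$$

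If $F(w)=0$, then $\zeta_q\leftarrow0$ and $\boldsymbol\xi$ becomes the $q$-th basis vector.

With $\boldsymbol\xi$ regarded as a point of projective space, the second case is the limit of the first. The update is therefore continuous wherever $\boldsymbol\xi$ is nonzero on every branch with several nodes. On compact sets of such states, Lemmas II.1 and II.2 and uniform continuity show that the algorithm follows this recursion for any fixed number of steps, up to any fixed tolerance, except with a uniformly exponentially small probability.

### G. Proof of Theorem IV.1

*Proof outline:* Each supercritical update reduces the source power seen by the next leaf by a fixed amount. The number of informative leaves therefore decreases geometrically.

*Proof:* The center has only single-node branches. The branch of an updating leaf contains the previously updated node, which by (19) carries at least a fraction $1/K$ of $\|\boldsymbol\xi\|^2$. Appendix VII-F thus applies uniformly over all starts. It suffices to show that the recursion reaches $a_1=\dots=a_K=0$ in a bounded number of sweeps. For $K>\nu$, the proof of Theorem III.2 then gives persistence.

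The condition on $\nu$ is equivalent to $\alpha_{\rm cen}<\sqrt2-1$. Choose $\bar a$ strictly between these numbers. In every tree $w\le1+\sum_{k\ne q}a_k$, so the upper-bound argument of Appendix VII-C applies. It shows that all $a_k\le\bar a$ after a bounded number of sweeps. Put $D=1/\bar a-1>\sqrt2$ and choose $\sigma\in(\bar a,D-1)$.

Consider a later sweep, and let $b_q=\|\boldsymbol\xi'\|^2$ at the update of node $q$. After an update that is not supercritical, all remaining leaves of the sweep have $b_q=0$ and are not supercritical either.

As long as all updates are supercritical, we claim that the leaves still to be updated satisfy $0\le\xi_k\le\zeta_k$. This holds with equality after the center's update. Suppose that it holds after the update of $q$, and let $p=q+1$. By (19) and the projection property,

$$U=\sum_{k\ne p}\xi_k\zeta_k=b_q+1-\xi_p\zeta_p,\qquad V=\sum_{k\ne p}\xi_k^2=b_q+\frac1{a_q}-\xi_p^2\ge U+D.$$

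The update of $p$ multiplies the other weights by $U/V\in(0,1)$, which proves the claim. It also gives

$$b_p=\frac{U^2}V\le\frac{(b_q+1)^2}{b_q+1+D}=b_q+1-D+\frac{D^2}{b_q+1+D}.$$

There is thus a $b_*\ge0$, independent of $K$, such that $b_p\le b_q-\sigma$ whenever $b_q\ge b_*$. If $K>\nu(1+b_*)^2$, every supercritical update has $b_q>b_*$.

Suppose that $n$ leaves have $a_k>0$ at the start of the sweep. Then $b_1\le\bar an$. The $j$-th leaf can be supercritical only if $\bar an-j\sigma>0$. At most $(\bar a/\sigma)n$ leaves therefore have $a_k>0$ at the end of the sweep. After $O(\log K)$ sweeps none remain, and the next update of the center gives $a_1=0$.

### H. Proof of Theorem IV.2

*Proof outline:* We construct a compact set of accurate states that one sweep maps into itself with a margin. One cluster is too small to destroy the estimate, and the hub updates contract the weight error.

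*Proof (part 1):* Choose $\underline a\in(0,\alpha_{\rm cen})$ with $\underline a>\alpha_{\rm cen}-\epsilon/2$. For fixed $a>0$ and $K\to\infty$,

$$\frac{F(Ka)}{1-F(Ka)}\to\frac{\nu a}{1+\theta a},$$

and this limit exceeds $a/(1-a)$ at $a=\underline a$. There is therefore a positive $\eta<\min(\underline a/8,\epsilon/4)$ such that, for large $K$,

$$w\ge K(\underline a-\eta)\quad\Longrightarrow\quad F(w)\ge\underline a+\eta.\tag{20}$$

Take $L\ge18/(\eta\underline a)$ and $C_0=10L^2/\underline a$. Let $\Delta$ be so large that (20) holds, $K\ge6C_0/\eta$, and $\Delta>3C_0/\underline a$. Define

$$\mathcal Z=\left\{(\boldsymbol\xi,\boldsymbol\zeta):\ \underline a\le a_k\le1\text{ for all }k,\ \ \|\boldsymbol\xi-\boldsymbol\zeta\|^2\le2C_0\right\}.$$

The warm start, scaled such that $\xi_k=\zeta_k=1$, lies in $\mathcal Z$.

Run one sweep of the recursion from $\mathcal Z$. Let $\mathbf e^j=\boldsymbol\xi-\boldsymbol\zeta$ after the $j$-th hub update, with $\mathbf e^0$ its initial value, and let $E_j=\|\mathbf e^j\|^2$. We show by induction that every update satisfies the hypothesis of (20), and that $E_j\le E_0+j/\underline a\le3C_0$.

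While the leaves of cluster $j+1$ update, scale $\boldsymbol\xi$ such that the entries of non-updating nodes keep their values. A leaf update then sets $\xi_q=\tau/\sqrt{a_q}$ with $|\tau|=\|\boldsymbol\xi\|/\|\boldsymbol\xi'\|$, where norms in this paragraph are taken over $k\ne q$. If $|\tau|\le2$ for all previous leaves of the cluster, then

$$\|\boldsymbol\xi-\boldsymbol\zeta\|^2\le3C_0+9\Delta/\underline a\le\eta K,\qquad\|\boldsymbol\zeta\|^2\ge(K-1)\underline a\ge4\eta K.$$

Whether the next node is a leaf or the hub, $\boldsymbol\xi$ lies in the subspace onto which $\boldsymbol\zeta$ is projected. Hence $\|\boldsymbol\xi'\|^2\ge\|\boldsymbol\zeta\|^2-\eta K$, which gives $w\ge K(\underline a-\eta)$. Furthermore, $\|\boldsymbol\xi\|\le\frac32\|\boldsymbol\zeta\|$ and $\|\boldsymbol\xi'\|\ge\frac{\sqrt3}2\|\boldsymbol\zeta\|$, so again $|\tau|\le2$.

After the hub update (19), the error is zero on its leaves and at most $\underline a^{-1/2}$ on the hub. Outside the cluster, $\boldsymbol\zeta$ is unchanged and is projected onto a subspace that contains the previous $\boldsymbol\xi$. Therefore

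$$\|\mathbf e^j_{\rm out}\|^2=\|\mathbf e^{j+1}_{\rm out}\|^2+\|\mathbf e^{j+1}_{\rm out}-\mathbf e^j_{\rm out}\|^2.\tag{21}$$

This gives $E_{j+1}\le E_j+1/\underline a$ and completes the induction.

*Proof (part 2):* Inside the cluster, $\|\mathbf e_{\rm in}^{j+1}-\mathbf e_{\rm in}^j\|^2\le2\|\mathbf e_{\rm in}^j\|^2+2/\underline a$. With (21), we obtain

$$\|\mathbf e^{j+1}-\mathbf e^j\|^2\le2(E_j-E_{j+1})+4/\underline a.$$

Each cluster has an error of norm at most $\underline a^{-1/2}$ directly after its own hub update. Adding its later increments, applying the Cauchy–Schwarz inequality and summing over the clusters yields

$$E_L\le\frac{2L}{\underline a}+2L\sum_{j=0}^{L-1}\|\mathbf e^{j+1}-\mathbf e^j\|^2\le C_0+4L(E_0-E_L).$$

Thus $E_L\le2C_0-C_0/(4L+1)$, and all $a_k\ge\underline a+\eta$ by (20). The sweep returns to $\mathcal Z$ with a margin.

The weights are bounded away from zero on every branch with several nodes. For a leaf, $\|\boldsymbol\xi\|\ge\|\boldsymbol\zeta\|/2$. For a hub, each such branch contains a cluster, so its weight vector has norm at least $\sqrt{\Delta\underline a}-\sqrt{3C_0}>0$. By Appendix VII-F, the algorithm itself therefore returns to $\mathcal Z$ after each sweep, except with exponentially small probability.

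By (15), every update of the recursion has accuracy at least

$$\frac{w-1/\underline a}K\ge\underline a-\eta-\frac1{K\underline a},$$

which exceeds $\alpha_{\rm cen}-\epsilon$ for large $\Delta$. A union bound over the sweeps proves the theorem.
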